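# Sharp Prior Mass Bounds for Bayesian Nonparametric Covariate-Dependent Directed Cyclic Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The model BNP-DCGx of Dawn and Ni (2025) represents a spatially varying cyclic network by averaging stable matrices with Gaussian covariate-dependent weights. Their main theorem states that, for one covariate, every $L_1$ neighborhood of a Hölder continuous coefficient function has positive prior probability. We determine how large this probability is, for $q$ covariates, every smoothness $\nu>0$, and both the $L_1$ and the uniform norm. Under their prior, every uniform $\epsilon$-neighborhood of a $\nu$-smooth coefficient function has mass at least $\exp\{-C\epsilon^{-(q+1)/\nu}\}$. The exponent is sharp up to a constant for $q=1$ and up to a logarithmic factor for $q\ge2$. It is polynomially smaller than the exponent $\epsilon^{-(q+2)/\nu}$ given by the usual construction for inverse-Wishart mixtures, because heavy tails along nilpotent directions let large matrices do the work of narrow kernels. The result is one case of a general formula in the tail indices of the kernel prior and the matrix prior. For analytic coefficient functions, the prior is optimal among all priors. Finally, we extend the finite-mixture support theorem to averages that are stable on the whole covariate space.

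**Keywords:** Directed cyclic graphs; Partition averaging; Small-ball probability; Heavy-tailed priors; Dirichlet process

## 1 Introduction

Spatial transcriptomics records where in a tissue each expression profile was measured, so one can ask how gene regulation changes with location. Regulation involves feedback, and a linear model with feedback describes an equilibrium when its coefficient matrix is stable. Dawn and Ni (2025) attach a stable matrix to each cluster of a covariate-dependent random partition. They obtain a smooth coefficient function by partition averaging, which Niu et al. (2024) had used for undirected graphs. Their Theorem 1 shows that a finite average of this kind lies in any $L_1$ neighborhood of a Hölder continuous function of one variable with positive probability. It gives no bound on that probability, and it does not cover the two spatial coordinates of their application.

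Approximation by such averages has a long history. Zeevi et al. (1998) showed that $O(\epsilon^{-q/\nu})$ unconstrained experts suffice for $\nu$-smooth functions of $q$ variables. Recent statistical analyses of gated mixtures include Bariletto et al. (2026) and He et al. (2026). When all components share one bandwidth, prior mass $\exp(-\epsilon^{-q/\nu})$ is attainable up to logarithms in the exponent (de Jonge and van Zanten, 2010; Xie and Xu, 2020). Norets and Pati (2017) prove the corresponding result for conditional densities.

In BNP-DCGx, however, every cluster has its own inverse-Wishart covariance. The closest results for component-specific scales are those of Canale and De Blasi (2017) for densities and Naulet and Rousseau (2017) for regression. To resolve details of size $1/n$, their approach uses about $n^q$ kernels of width about $1/n$. Under an inverse-Wishart prior each such kernel has probability $\exp(-Cn^2)$, which leads to the exponent $\epsilon^{-(q+2)/\nu}$ up to logarithms. These bounds are one-sided.

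In this article, we show that the true exponent for the coefficient function of BNP-DCGx is $\epsilon^{-(q+1)/\nu}$. Kernels of precision $T$ can reproduce frequency $n$ if the matrices attached to them have size $\exp(Cn^2/T)$ and nearly cancel. The set of stable matrices is unbounded, and the cascade prior of Dawn and Ni has polynomial tails on it. The negative log-probability of one component is therefore of order $T+n^2/T$, which is smallest at $T=n$. We prove that no other configuration does better, exactly so in order when $q=1$, and we solve the same problem for general tails. Heavy tails are known to help in series priors (Agapiou and Castillo, 2024), though by a different mechanism.

Section 2 describes the prior and its tails. Section 3 states the results, and Section 4 discusses what remains open. The theorems are proved in the Appendix.

## 2 Model

### 2.1 Notations and General Formulation

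Let $\mathcal X=[0,1]^q$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|P\|$ for the operator norm. The norms $\|f\|_1$ and $\|f\|_\infty$ are taken over $\mathcal X$. Functions take values in a Euclidean space $\mathbb V$ with orthonormal basis $e_1,\dots,e_d$.

For $\nu>0$, let $\mathcal H^\nu$ be a ball of fixed positive radius about zero in the Hölder space $C^\nu(\mathcal X,\mathbb V)$. Its members have bounded derivatives up to order $\lceil\nu\rceil-1$, and the highest ones are Hölder continuous of order $\nu-\lceil\nu\rceil+1$. Positive constants $c,C$ may change from line to line. They may depend on the dimensions, the function class and the prior. Put
$$\ell_\epsilon=1\ \text{ if } q=1,\qquad \ell_\epsilon=\log(1/\epsilon)\ \text{ if } q\ge2 .$$

The structural equation model is $Y=M(X)+B(X)Y+E$, where $Y\in\mathbb R^p$ and $p\ge2$. As in the prior of Dawn and Ni, all coefficient matrices have zero diagonal. Such a matrix is *stable* if its spectral radius is at most one and $1$ is not an eigenvalue. The set of stable matrices is $\mathbb S_p$. The matrix units $E_{jk}$, $j\ne k$, serve as the basis for coefficient matrices.

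### 2.2 Partition Averaging

The partition prior of BNP-DCGx is that of a Dirichlet process mixture. In stick-breaking form (Sethuraman, 1994), let $V_j$ be iid $\mathrm{beta}(1,\alpha)$, and put $R_j=\prod_{i\le j}(1-V_i)$ and $\pi_j=V_jR_{j-1}$. Let the *kernels* $(\mu_j,\Lambda_j)$ be iid and the *atoms* $\theta_j\in\mathbb V$ be iid, with the three sequences independent. Write $P_j=\Lambda_j^{-1}$. The partition average is
$$F(x)=\sum_j\pi_j(x)\theta_j,\qquad \pi_j(x)=\frac{\pi_jN(x;\mu_j,\Lambda_j)}{\sum_i\pi_iN(x;\mu_i,\Lambda_i)}.\tag{1}$$
Taking $\theta_j=B_j$ or $\theta_j=M_j$ gives $B(x)$ or $M(x)$.

We always assume that $\|P_1\|+|\theta_1|$ has a finite moment of some positive order. The variable
$$W_K=R_K^{-1}\sum_{j>K}\pi_j\det(P_j)^{1/2}(1+|\theta_j|)$$
is independent of the first $K$ components and has the law of $W_0$. For small $s>0$ we have $\mathbb EW_0^s<\infty$, because $t\mapsto t^s$ is subadditive and $\mathbb E\pi_j^s$ decays geometrically. Hence $F$ is almost surely well defined and continuous.

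Let $D_K(x)=\sum_{j\le K}\pi_jN(x;\mu_j,\Lambda_j)$, and let $F_K$ be the average (1) of the first $K$ components alone. Since $F-F_K=\sum_{j>K}\pi_j(\cdot)(\theta_j-F_K)$,
$$|F(x)-F_K(x)|\le\Big(1+\max_{j\le K}|\theta_j|\Big)\frac{R_KW_K}{D_K(x)}.\tag{2}$$

### 2.3 Tails of the Kernel and Cascade Priors

In the following definition, $\delta$ ranges over $(0,1/2]$, and $T,L$ range over $[1,\infty)$.

**Definition 1 (Tail index).** The kernels have index $a\in(0,\infty)$ if, uniformly for $z$ in each bounded set,
$$\mathbb P(|\mu-z|\le\delta,\ \|P-TI\|\le\delta)\ge\delta^Ce^{-CT^a},\qquad \mathbb P(\|P\|+|P\mu|>T)\le Ce^{-cT^a}.$$
The atoms have index $b\in[1,\infty)$ if, for all $k\le d$ and $|t|\le e^L$,
$$\mathbb P(|\theta-te_k|\le\delta)\ge\delta^Ce^{-CL^b},\qquad \mathbb P(|\theta|>e^L)\le Ce^{-cL^b}.$$
They have index $b=\infty$ if, for all $k\le d$ and uniformly for $t$ in each bounded set,
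$$\mathbb P(|\theta-te_k|\le\delta)\ge\delta^C,\qquad \mathbb P(|\theta|>e^L)\le C\exp(-e^{cL}).$$
The left inequalities are the *mass conditions*, and the right ones are the *tail conditions*.

Thus polynomial tails correspond to $b=1$, log-normal tails to $b=2$, and Gaussian tails to $b=\infty$.

BNP-DCGx takes $\Lambda\sim\mathrm{IW}(q,I)$, $\mu\mid\Lambda\sim N_q(0,\omega\Lambda)$ and $M\sim N_p(0,\lambda I)$. After its normalizing factors cancel, the cascade prior has joint density proportional to
$$I(B\in\mathbb S_p)\,\mathrm{IG}(\eta\mid a_\eta,b_\eta)\,\mathrm{beta}(\phi\mid a_\phi,b_\phi)\prod_{j\ne k}N(B_{jk};0,v_{jk}\eta)\,\mathrm{Bernoulli}(\gamma_{jk}\mid\phi),$$
where $v_{jk}=\gamma_{jk}+(1-\gamma_{jk})\nu_0$. All hyperparameters are arbitrary positive numbers.

**Proposition 1.** *In BNP-DCGx, the kernels have index $a=1$, the matrices have index $b=1$, and the intercepts have index $b=\infty$. Every matrix $tE_{jk}$ with $j\neq k$ lies in the interior of $\mathbb S_p$.*

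*Proof.* The density of $(\mu,P)$ is proportional to $\exp\{-(\operatorname{tr}P+\mu^\top P\mu/\omega)/2\}$, which gives the mass condition. Both $\operatorname{tr}P$ and $\mu^\top P\mu/\omega$ are chi-squared, and $2|P\mu|\le\operatorname{tr}P+\mu^\top P\mu$. This gives the tail condition. The claim for the Gaussian intercepts is immediate.

Let $d=p(p-1)$. For fixed $\gamma$, integrating out $\eta$ leaves a multiple of $(b_\eta+\frac12\sum B_{jk}^2/v_{jk})^{-a_\eta-d/2}$. So the marginal density of $B$ lies between two positive multiples of
$$I(B\in\mathbb S_p)(1+|B|)^{-d-2a_\eta}.$$
This gives the tail condition with $b=1$.

Now let $B=tE_{jk}+H$ with $|H|\le1/(3+3|t|)$. Since $E_{jk}^2=0$, we have $|B^2|\le2|t||H|+|H|^2<1$, so $B$ is stable. The $\delta$-ball around $tE_{jk}$ therefore has mass at least $c\delta^d(1+|t|)^{-2d-2a_\eta}$, which is the mass condition. ∎

## 3 Large prior support

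We measure the support by the worst-case small-ball exponent
$$\varphi_r(\epsilon)=\sup_{f\in\mathcal H^\nu}\big\{-\log\mathbb P(\|F-f\|_r<\epsilon)\big\},\qquad r\in\{1,\infty\}.$$
Define
$$\Psi(n)=\begin{cases}n^{q+2ab/(a+b)},& a\le b<\infty,\\[2pt] n^{q+b}(\log n)^b,& b<a,\\[2pt] n^{q+2a}(\log n)^{-a},& b=\infty.\end{cases}$$

**Theorem 1.** *Suppose the kernels have index $a\in(0,\infty)$ and the atoms have index $b\in[1,\infty]$. For all $q\ge1$, $\nu>0$ and all small $\epsilon$,*
$$c\,\Psi\big(\epsilon^{-1/\nu}\ell_\epsilon^{-1/q}\big)\le\varphi_1(\epsilon)\le\varphi_\infty(\epsilon)\le C\,\Psi\big(\epsilon^{-1/\nu}\big).$$
*The upper bound needs only the mass conditions. The lower bound needs only the tail conditions, and holds already for functions with values in $\mathbb Re_1$.*

When $a\le b$, the dimension $q$ is increased by the harmonic mean of the two indices. When $a>b$, the increase stops at $b$. In particular, under the cascade prior the increase never exceeds one, however light the tails of the kernel prior are. The light-tailed case $b=\infty$ corresponds to the loss found by Canale and De Blasi (2017). The new behavior occurs for finite $b$.

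Combining Theorem 1 with Proposition 1 gives the following.

**Corollary 1.** *Under the BNP-DCGx prior, for $r\in\{1,\infty\}$ and small $\epsilon$, the coefficient function $B(\cdot)$ satisfies*
$$c\,\epsilon^{-(q+1)/\nu}\ell_\epsilon^{-1-1/q}\le\varphi_r(\epsilon)\le C\epsilon^{-(q+1)/\nu},$$
*and the intercept function $M(\cdot)$ satisfies*
$$c\,\frac{\epsilon^{-(q+2)/\nu}}{\log(1/\epsilon)}\,\ell_\epsilon^{-1-2/q}\le\varphi_r(\epsilon)\le C\,\frac{\epsilon^{-(q+2)/\nu}}{\log(1/\epsilon)}.$$

For one covariate, the exact orders are thus $\epsilon^{-2/\nu}$ and $\epsilon^{-3/\nu}/\log(1/\epsilon)$. The lower bound for $B$ uses multiples of $E_{21}$, so it remains true when the supremum is restricted to stable functions.

For analytic functions the prior loses nothing. Let $\mathcal A$ be the class of coefficient functions whose entries extend holomorphically, with modulus at most one, to a fixed bounded complex neighborhood of $\mathcal X$.

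**Theorem 2.** *Under the BNP-DCGx prior, for every $q\ge1$ and all small $\epsilon$,*
$$c\log^{q+1}(1/\epsilon)\le\sup_{B_0\in\mathcal A}\big\{-\log\mathbb P(\|B-B_0\|_\infty<\epsilon)\big\}\le C\log^{q+1}(1/\epsilon).$$
*The lower bound holds for every prior on continuous coefficient functions.*

Dawn and Ni state their theorem for an average of $K^*$ components under an unspecified absolutely continuous prior. Some positivity is also needed, and their proof uses it. We call a prior on $(\pi_j,\mu_j,\Lambda_j,B_j,M_j)_{j\le K^*}$, with $B_j\in\mathbb S_p$, *full* if it gives positive mass to every nonempty open set of parameters.

An average of stable matrices need not be stable. For example, the midpoint of $4E_{12}$ and $4E_{21}$ has eigenvalues $\pm2$. Part (ii) below shows that stability of the average can nevertheless be required everywhere.

**Theorem 3.** *Let $q\ge1$, let $(B_0,M_0)$ be continuous on $\mathcal X$, and let $0<\epsilon<1$.*

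*(i) There is a $K^*$ such that every full prior gives positive probability to*
$$\{\|B-B_0\|_\infty<\epsilon,\ \|M-M_0\|_\infty<\epsilon\}.$$
*If $(B_0,M_0)\in\mathcal H^\nu$, one can take $K^*\le C\epsilon^{-q/\nu}$.*

*(ii) If $B_0$ is stable on $\mathcal X$, the event in (i) may also require that $B(x)\in\mathbb S_p$ for all $x\in\mathbb R^q$. The bound on $K^*$ persists for small $\epsilon$ if $B_0$ has spectral radius less than one on $\mathcal X$.*

*(iii) For each small $\epsilon$, some stable $B_0\in\mathcal H^\nu$ is at $L_1$ distance at least $\epsilon$ from every average of at most $c\epsilon^{-q/\nu}/\ell_\epsilon$ components.*

The number of components in (i) is the one known for unconstrained experts, so stability costs only a constant factor. The proofs of Theorems 1–3 are in Appendix A.

## 4 Discussion

We have found the order of the prior mass behind the support theorem for BNP-DCGx. It depends jointly on the kernel prior and the matrix prior. The inverse-gamma prior on the slab variance $\eta$ matters here. Fixing $\eta$ changes the index of the matrices from $b=1$ to $b=\infty$, and so changes the power of $1/\epsilon$ from $(q+1)/\nu$ to $(q+2)/\nu$.

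Several questions remain. A logarithmic gap is left in Theorem 1 when $q\ge2$, and atoms with tails heavier than every polynomial are not covered. Like the theorem they strengthen, our results concern the prior. The likelihood of BNP-DCGx mixes structural equation models rather than their coefficients, so posterior rates for $B(\cdot)$ would need a separate argument.

## References

Agapiou, S. and Castillo, I. (2024). Heavy-tailed Bayesian nonparametric adaptation. *Annals of Statistics*, 52.

Bariletto, N., Nguyen, H., Ho, N., and Rinaldo, A. (2026). On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551.

Bartlett, P. L. and Williamson, R. C. (1996). The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation*, 8.

Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli*, 23.

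Dawn, T. and Ni, Y. (2025). Spatially varying gene regulatory networks via Bayesian nonparametric covariate-dependent directed cyclic graphical models. arXiv:2512.11732.

de Jonge, R. and van Zanten, J. H. (2010). Adaptive nonparametric Bayesian inference using location-scale mixture priors. *Annals of Statistics*, 38.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 29.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18.

He, S., Yang, B., Hu, J., Gao, Z., and Yang, Y. (2026). Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.

Kalai, A. T., Moitra, A., and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proceedings of the 42nd ACM Symposium on Theory of Computing*.

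Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14.

Maiorov, V. E. and Meir, R. (2000). On the near optimality of the stochastic approximation of smooth functions by neural networks. *Advances in Computational Mathematics*, 13.

Maz'ya, V. and Schmidt, G. (1996). On approximate approximations using Gaussian kernels. *IMA Journal of Numerical Analysis*, 16.

Naulet, Z. and Rousseau, J. (2017). Posterior concentration rates for mixtures of normals in random design regression. *Electronic Journal of Statistics*, 11.

Niu, Y., Ni, Y., Pati, D., and Mallick, B. K. (2024). Covariate-assisted Bayesian graph learning for heterogeneous data. *Journal of the American Statistical Association*, 119.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory*, 33.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica*, 4.

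Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133.

Xie, F. and Xu, Y. (2020). Adaptive Bayesian nonparametric regression using a kernel mixture of polynomials with application to partial linear models. *Bayesian Analysis*, 15.

Zeevi, A. J., Meir, R., and Maiorov, V. (1998). Error bounds for functional approximation and estimation using mixtures of experts. *IEEE Transactions on Information Theory*, 44.

## A Appendix

Throughout, $n$ is a large integer that measures spatial resolution. For approximating polynomials, "degree $n$" means degree at most $n$ in each variable. We use the following classical facts.

- A member of $\mathcal H^\nu$ has a $2\pi$-periodic extension with $C^\nu$ norm at most $C$. This extension is within $Cn^{-\nu}$ of a trigonometric polynomial of degree $n$. Algebraic polynomials achieve the same error on a cube (Jackson's theorems).
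- A trigonometric polynomial $u$ of degree $n$ satisfies $\sup|\partial_iu|\le n\sup|u|$, with suprema over $\mathbb R^q$ (Bernstein's inequality).
- An algebraic polynomial of degree $n$ bounded by one on $\mathcal X$ has coefficients bounded by $C^n$, as its Chebyshev expansion shows.

### A.1 Proof of Theorem 1

The proof rests on four lemmas. The first two give the upper bound on $\varphi_\infty$, and the last two give the lower bound on $\varphi_1$.

Write $\phi_T(x)=N(x;0,T^{-1}I)$. For a finite set $\mathcal Z\subset\mathbb R^q$ and $g:\mathcal Z\to\mathbb V$, put
$$F_g(x)=\frac{\sum_{z\in\mathcal Z}g(z)\phi_T(x-z)}{\sum_{z\in\mathcal Z}\phi_T(x-z)}.$$
We call $F_g$ an $(n,T,L)$-*template* if, for a constant $C_0$ independent of $n$,
$$\mathcal Z\subset[-C_0,C_0]^q,\quad \#\mathcal Z\le C_0n^q,\quad |g|\le e^{C_0L},\quad \min_{x\in\mathcal X}\sum_{z\in\mathcal Z}\phi_T(x-z)\ge\#\mathcal Z/C_0.$$

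Let $\mathcal D_T=\exp\{-\Delta/(2T)\}$, where $\Delta$ is the Laplacian. This operator multiplies $e^{ik^\top x}$ by $e^{|k|^2/(2T)}$. Applying Bernstein's inequality to each term of the exponential series gives
$$\sup|\mathcal D_Tu|\le e^{qm^2/(2T)}\sup|u|\tag{3}$$
for every trigonometric polynomial $u$ of degree $m$.

The first lemma uses Poisson summation in the manner of Maz'ya and Schmidt (1996).

**Lemma 1.** *Fix $A_0\ge1$. Let $T\ge L\ge1$, $TL=n^2$ and $\log n\le A_0L$. Let $u$ be a trigonometric polynomial of degree $n$ with $\sup|u|\le e^{A_0L}$. For large $n$, there is an $(n,T,L)$-template with $g=\mathcal D_Tu$ and $\|F_g-u\|_\infty\le e^{-A_0L}$.*

*Proof.* Let $A\ge2$, $h=2\pi/(An)$ and $\mathcal Z=h\mathbb Z^q\cap[-A,A]^q$. For $|k|_\infty\le n$, Poisson summation gives
$$h^q\sum_{z\in h\mathbb Z^q}e^{ik^\top z}\phi_T(x-z)=\sum_{m\in\mathbb Z^q}e^{i(k+Anm)^\top x}e^{-|k+Anm|^2/(2T)}.$$
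Since $|k+Anm|\ge An|m|/2$, the terms with $m\ne0$ contribute at most $C_qe^{-A^2L/8}$.

If $x\in\mathcal X$ and $|z|_\infty>A$, then $|x-z|\ge A/2$, and so
$$\phi_T(x-z)\le2^{q/2}e^{-A^2T/16}\phi_{T/2}(x-z).$$
Poisson summation also gives $h^q\sum_z\phi_{T/2}(x-z)\le C_q$. As $T\ge L$, restricting the sum to $\mathcal Z$ changes it by at most $C_qe^{-A^2L/16}$.

The function $g$ has at most $(2n+1)^q$ Fourier coefficients. By (3), each is bounded by $\sup|g|\le e^{qL/2}\sup|u|$. Therefore, on $\mathcal X$,
$$\Big|h^q\sum_{z\in\mathcal Z}g(z)\phi_T(x-z)-u(x)\Big|\le C_qn^qe^{(q/2-A^2/16)L}\sup|u|.$$
The same bound holds with $u=g=1$. Choose $A$ large in terms of $q$ and $A_0$, and divide the two approximations. This gives the stated error. The template conditions hold because $h^q\#\mathcal Z$ is bounded and $h^q\sum_{z\in\mathcal Z}\phi_T(x-z)\ge1/2$ on $\mathcal X$. ∎

**Lemma 2.** *Fix $A_0\ge1$ and assume the mass conditions. Let $F_g$ be an $(n,T,L)$-template with $T,L\ge1$ and $\log(nT)\le A_0L$. If $b<\infty$, then*
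$$\mathbb P(\|F-F_g\|_\infty\le e^{-A_0L})\ge\exp\{-Cn^q(T^a+L^b)\}.$$
*If $b=\infty$ and $|g|\le A_0$, the same holds with $L$ in place of $L^b$.*

*Proof.* Replace each $z\in\mathcal Z$ by $d$ copies, carrying the atoms
$$d\,\langle g(z),e_k\rangle e_k,\qquad k=1,\dots,d.\tag{4}$$
This writes $F_g$ as an average of $K=d\,\#\mathcal Z$ components. They have weights $1/K$, precisions $TI$, centers $z_j$, and atoms $\theta_j^*$ on the coordinate axes.

Let $\delta=e^{-AL}$ with $A$ large, and let $w$ be a median of $W_0$. Consider the event that $W_K\le w$ and that, for all $j\le K$,
$$\Big|V_j-\frac1{K-j+1}\Big|\le\delta,\quad|\mu_j-z_j|\le\delta,\quad\|P_j-TI\|\le\delta,\quad|\theta_j-\theta_j^*|\le\delta.$$
Each condition on $V_j$ has probability at least $\alpha(\delta/2)^{\alpha+1}$. Independence and the mass conditions then give the stated probability.

On this event, $|\pi_j-1/K|\le K\delta$ and $R_K\le\delta$. Uniformly on $\mathcal X$, it follows that
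$$\pi_jN(x;\mu_j,\Lambda_j)=K^{-1}\phi_T(x-z_j)\{1+O((K^2+T)\delta)\}.$$
Hence $D_K\ge c$ and $\|F_K-F_g\|_\infty\le C(K^2+T)\delta e^{C_0L}$. By (2), $\|F-F_K\|_\infty\le C\delta e^{C_0L}$. Since $K^2+T\le e^{CL}$, a large constant $A$ makes the total error at most $e^{-A_0L}$. ∎

A *Gaussian sum of length $K$* is a function $S=\sum_{j\le K}c_je^{Q_j}$, where the $c_j$ are real and the $Q_j$ are strictly concave quadratic polynomials. No bound is placed on these parameters. We need two published results.

- In one variable, a nontrivial linear combination of $K$ Gaussian densities with distinct variances has at most $2(K-1)$ zeros (Kalai et al., 2010).
- If $m\ge v$, then $m$ real polynomials of total degree at most $D$ in $v$ variables take at most $(8eDm/v)^v$ sign vectors in $\{-1,0,1\}^m$ (Warren, 1968; Goldberg and Jerrum, 1995).

The substitution that turns exponentials on a grid into polynomials is due to Bartlett and Williamson (1996). Maiorov and Meir (2000) use sign counting for approximation lower bounds of the following kind.

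**Lemma 3.** *Let $K_n=n/4$ if $q=1$, and $K_n=c_0n^q/\log n$ if $q\ge2$. Let $\rho_n=c_0n^{-\nu}$. If $c_0$ is small and $n$ is large, there is a real function $f_n$ with $f_ne_1\in\mathcal H^\nu$ such that every Gaussian sum $S$ of length at most $K_n$ satisfies*
$$\operatorname{vol}\{x\in\mathcal X:|f_n(x)|=\rho_n,\ f_n(x)S(x)\le0\}\ge2^{-q-2}.$$

*Proof.* Let $\mathcal I=\{0,\dots,n-1\}^q$. We first find signs $s_i\in\{-1,1\}$, $i\in\mathcal I$, such that every such $S$ has $s_iS(i)\le0$ for at least $n^q/4$ indices.

For $q=1$, take $s_i=(-1)^i$. Suppose $s_iS(i)>0$ at more than $3n/4$ indices. These strict inequalities survive a small perturbation that makes the variances distinct. The perturbed sum changes sign across more than $n/2-1$ pairs of adjacent indices. This exceeds $2(K_n-1)$, a contradiction.

For $q\ge2$, absorb the constant term of $Q_j$ into $c_j$, and let $\log y_{j\beta}$ be the coefficient of $x^\beta$ in $Q_j$. Then
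$$S(i)=\sum_jc_j\prod_{1\le|\beta|\le2}y_{j\beta}^{\,i^\beta},$$
where $\beta$ is a multi-index of total order $|\beta|$. This is a polynomial of total degree at most $Cn^2$ in at most $CK_n$ variables. So $(S(i))_{i\in\mathcal I}$ takes at most $\exp(CK_n\log n)\le\exp(n^q/16)$ sign vectors. By Hoeffding's inequality, uniformly random signs agree with a given vector in more than $3n^q/4$ places with probability at most $\exp(-n^q/8)$. A union bound gives the required signs.

Let $\psi$ be smooth, compactly supported in $(0,1)^q$, and equal to one on $[1/4,3/4]^q$. Put
$$f_n(x)=\rho_n\sum_{i\in\mathcal I}s_i\psi(nx-i).$$
Its $C^\nu$ norm is at most $Cc_0$. For each $t\in[1/4,3/4]^q$, the function $i\mapsto S((i+t)/n)$ is again a Gaussian sum of the same length. So at least $n^q/4$ of the points $(i+t)/n$ lie in the set in question. Integrating over $t$ finishes the proof. ∎

The last lemma shortens a long sum of moderate components, with an error that is small relative to the denominator of the average. Carathéodory's theorem was used to shorten normal mixtures by Ghosal and van der Vaart (2001). Here the denominator can vary over many orders of magnitude, and we control it by convexity.

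**Lemma 4.** *Let $T,L\ge1$ and $J\le e^L$. For $j\le J$, let $G_j$ be a positive multiple of $N(\cdot;\mu_j,P_j^{-1})$ with $\|P_j\|+|P_j\mu_j|\le T$, and let $\theta_j\in[-e^L,e^L]$. Put $S=\sum_j\theta_jG_j$ and $D=\sum_jG_j$. There is a Gaussian sum $\widetilde S$ such that*
$$|S-\widetilde S|\le e^{-L}D$$
*on $\mathcal X$ outside a set of volume at most $2^{-q-3}$. Its length is at most $C_q(TL)^{q/2}$ if $T\ge L$, and at most $C_q\{L/\log(L/T)\}^q$ if $T\le L/4$.*

*Proof.* All constants here depend only on $q$.

Given $\kappa$ points and an integer $m\ge1$, form for each $j$ the vector of derivatives of $\theta_jG_j$ of total order less than $m$ at those points. It has at most $\kappa m^q$ entries. Apply Carathéodory's theorem to the mean of these $J$ vectors. This yields $w_j\ge0$ with $\sum_jw_j=J$, at most $\kappa m^q+1$ of them nonzero, such that
$$\widetilde S=\sum_jw_j\theta_jG_j$$
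has the same derivatives as $S$. Thus $S-\widetilde S$ vanishes to order $m$ at each point. Moreover,
$$|S(z)-\widetilde S(z)|\le2e^{2L}\max_j|G_j(z)|,\qquad z\in\mathbb C^q.\tag{5}$$
It remains to choose the points and $m$.

*Case $T\le L/4$.* Use the single point $0$, and let $r=\sqrt{L/T}\ge2$. On the polydisc $|z|_\infty\le r$, the quadratic exponent of $G_j$ differs from its value at $0$ by at most $CTr^2=CL$. Hence $|G_j(z)|\le e^{CL}D(0)$ there, and $D\ge e^{-CL}D(0)$ on $\mathcal X$. By (5) and the Schwarz lemma on complex lines through $0$,
$$|S-\widetilde S|\le r^{-m}e^{CL}D\quad\text{on }\mathcal X.$$
Take $m=\lceil C'L/\log r\rceil$ with $C'$ large.

*Case $T\ge L$.* Let $k=\lceil\sqrt{T/L}\rceil$ and $r=1/k$, so that $Tr^2\le L$. Divide $\mathcal X$ into $k^q$ cubes of side $r$. The function
$$U(x)=\log D(x)+T|x|^2/2$$
is convex, since it is a log-sum-exp of convex quadratics. Also $|\nabla U|\le CT$ on $[-q,q+1]^q$. Let $\iota_1,\dots,\iota_q$ be the standard basis of $\mathbb R^q$. For the center $\xi$ of a cube, put
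$$\Omega(\xi)=\sum_{l=1}^q\{U(\xi+qr\iota_l)+U(\xi-qr\iota_l)-2U(\xi)\}\ge0.$$

Sum the $l$th term along a row of centers in direction $\iota_l$. It telescopes to at most $2q$ first differences, each of size at most $CTr$. Therefore
$$\sum_\xi\Omega(\xi)\le Ck^{q-1}Tr\le Ck^qL.$$
By Markov's inequality, $\Omega(\xi)\le CL$ for all but a fraction $2^{-q-3}$ of the centers. Call these centers good, and use them as the points.

Fix a good center $\xi$. The function $U$ minus its tangent plane at $\xi$ is convex and nonnegative. Its values at the points $\xi\pm qr\iota_l$ add up to $\Omega(\xi)$. It is therefore at most $\Omega(\xi)$ on their convex hull, which contains $\xi+[-r,r]^q$. Writing $\tau_\xi$ for the tangent plane of $\log D$ at $\xi$, we obtain
$$|\log D-\tau_\xi|\le\Omega(\xi)+qTr^2/2\le CL\quad\text{on }\xi+[-r,r]^q.\tag{6}$$

For $z=x+iy$ in the polydisc $|z-\xi|_\infty\le r$, this gives
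$$|G_j(z)e^{-\tau_\xi(z)}|=G_j(x)e^{-\tau_\xi(x)}e^{y^\top P_jy/2}\le e^{CL}.$$
The cube centered at $\xi$ lies in the polydisc of half the radius. By (5) and the Schwarz lemma, $|S-\widetilde S|e^{-\tau_\xi}\le2^{-m}e^{CL}$ on that cube. Using (6) again gives $|S-\widetilde S|\le2^{-m}e^{CL}D$ there. Take $m=\lceil C'L\rceil$ with $C'$ large. The length is at most $(km)^q+1\le C(TL)^{q/2}$. ∎

We now prove the two inequalities of Theorem 1,
$$\varphi_\infty(\epsilon)\le C\Psi(\epsilon^{-1/\nu}),\qquad\varphi_1(\epsilon)\ge c\Psi(\epsilon^{-1/\nu}\ell_\epsilon^{-1/q}).$$
The remaining inequality $\varphi_1\le\varphi_\infty$ holds because $\|\cdot\|_1\le\|\cdot\|_\infty$.

**Bound on $\varphi_\infty$.** Let $f\in\mathcal H^\nu$. It suffices to show that
$$\mathbb P(\|F-f\|_\infty\le Cn^{-\nu})\ge e^{-C\Psi(n)},\tag{7}$$
and then take $n$ to be a large multiple of $\epsilon^{-1/\nu}$. Let $u_m$ be the trigonometric approximation of degree $m$ to the periodic extension of $f$. In each case below, $A_0$ is taken so large that the hypotheses of the lemmas hold and $e^{-A_0L}\le n^{-\nu}$.

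*Case $a\le b<\infty$.* Take $T=n^{2b/(a+b)}$ and $L=n^{2a/(a+b)}$. Then $T\ge L$, $TL=n^2$ and $T^a=L^b=n^{2ab/(a+b)}$. Lemma 1 with $u=u_n$, followed by Lemma 2, gives (7).

*Case $b=\infty$.* Take $L=(\nu/q)\log n$ and $T=n^2/L$. With $m=\lceil\sqrt n\rceil$, apply (3) separately to $u_m$ and $u_n-u_m$:
$$\sup|\mathcal D_Tu_n|\le Ce^{qm^2/(2T)}+Cn^{-\nu/2}e^{qL/2}\le C.$$
So the template of Lemma 1 has bounded $g$, and Lemma 2 gives (7).

*Case $b<a$.* Take $T=1$, $L=n\log n$ and $\mathcal Z=\{0,1/n,\dots,1\}^q$. The function
$$H(x)=(\#\mathcal Z)^{-1}\sum_{z\in\mathcal Z}e^{z^\top x-|z|^2/2}$$
is bounded away from zero on $\mathcal X$, and each of its derivatives is bounded, uniformly in $n$.

The substitution $y_i=n(e^{x_i/n}-1)$ maps $\mathcal X$ onto a cube $[0,s_n]^q$ with $1\le s_n\le2$. Each derivative of its inverse is bounded uniformly in $n$. Jackson's theorem therefore gives a polynomial $\mathcal P$ of degree $n$ with $|f(x)H(x)-\mathcal P(y)|\le Cn^{-\nu}$. Its coefficients are at most $C^n$.

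Expanding in powers of $e^{x_i/n}$ gives $\mathcal P(y)=\sum_{z\in\mathcal Z}c_ze^{z^\top x}$ with $|c_z|\le(Cn)^{qn}$. Put $g(z)=\#\mathcal Z\,c_ze^{|z|^2/2}$. Then $F_g(x)=\mathcal P(y)/H(x)$ is an $(n,1,L)$-template within $Cn^{-\nu}$ of $f$. Lemma 2 gives (7).

**Bound on $\varphi_1$.** Projection on $e_1$ does not increase distances and preserves the tail conditions, so we may take the atoms to be real. Let $f_n,K_n,\rho_n$ be as in Lemma 3, and put $n_*=(c_1K_n)^{1/q}$. Choose
$$\begin{array}{lll}T=n_*^{2b/(a+b)},&L=n_*^{2a/(a+b)},&\text{if }a\le b<\infty,\\ T=L^{b/a},&L=n_*\log n_*,&\text{if }b<a,\\ T=n_*^2/L,&L=A\log n_*,&\text{if }b=\infty,\end{array}$$
where $A$ is a large constant. In every case the length in Lemma 4 is at most $Cn_*^q$. Fix $c_1$ so that this is at most $K_n/2$. Also, $n_*^qT^a$ is a constant multiple of $\Psi(n_*)$.

Let $J=\lceil\Psi(n_*)\rceil$. For large $n$ we have $J^2\le e^L$ and $e^{-L}\le\rho_n/4$. Call component $j$ *extreme* if $\|P_j\|+|P_j\mu_j|>T$ or $|\theta_j|>e^L$. By the tail conditions, this has probability at most $Ce^{-cT^a}$.

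Fix $c_2>0$ such that $\min_{\mathcal X}N(\cdot;\mu_1,\Lambda_1)\ge c_2$ with positive probability. Let $\mathcal E$ be the event that all of the following hold.

1. At most $K_n/2$ of the first $J^2$ components are extreme.
2. Some $j\le J$ has $V_j\ge1/2$ and $\min_{\mathcal X}N(\cdot;\mu_j,\Lambda_j)\ge c_2$.
3. $R_J\ge e^{-2J/\alpha}$ and $R_{J^2}\le e^{-J^2/(2\alpha)}$.
4. $W_{J^2}\le e^J$ and $\max_{j\le J^2}|\theta_j|\le e^J$.

Since $T^a$ grows at least as a power of $n$, the first condition fails with probability at most
$$(CJ^2e^{-cT^a})^{K_n/2}\le e^{-c\Psi(n_*)}.$$
Each of the others fails with probability at most $Ce^{-cJ}$. For the second this follows from independence. For the third it is a Chernoff bound, as the variables $-\log(1-V_j)$ are exponential with rate $\alpha$. For the fourth it is Markov's inequality with a small moment. Thus $\mathbb P(\mathcal E^c)\le Ce^{-c\Psi(n_*)}$.

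On $\mathcal E$ we have $D_{J^2}\ge c_2R_J/2$ on $\mathcal X$. So (2) gives
$$\|F-F_{J^2}\|_\infty\le C\exp\{2J+2J/\alpha-J^2/(2\alpha)\}\le\rho_n/4.$$
Apply Lemma 4 to the non-extreme components among the first $J^2$, with $G_j=\pi_jN(\cdot;\mu_j,\Lambda_j)$, and add the extreme components back unchanged. This gives a Gaussian sum $S$ of length at most $K_n$ such that
$$|F-S/D_{J^2}|\le\rho_n/4+e^{-L}\le\rho_n/2$$
outside a set of volume at most $2^{-q-3}$.

By Lemma 3, $|f_n-S/D_{J^2}|\ge\rho_n$ on a set of volume at least $2^{-q-2}$. Hence $\|F-f_n\|_1\ge2^{-q-4}\rho_n$ on $\mathcal E$.

Take the largest $n$ with $2^{-q-4}\rho_n\ge\epsilon$. Then $n_*\asymp\epsilon^{-1/\nu}\ell_\epsilon^{-1/q}$, and
$$\mathbb P(\|F-f_n\|_1<\epsilon)\le\mathbb P(\mathcal E^c)\le Ce^{-c\Psi(n_*)}.$$
This proves Theorem 1. ∎

### A.2 Proof of Theorem 2

Let $B_0\in\mathcal A$. The function $y\mapsto B_0(\arcsin y_1,\dots,\arcsin y_q)$ is holomorphic and bounded on a fixed complex neighborhood of $[0,\sin1]^q$. Truncating its Chebyshev series gives a polynomial $\mathcal P$ of degree $n$ with error at most $Ce^{-cn}$ on this cube and coefficients at most $C^n$. Therefore
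$$u(x)=\mathcal P(\sin x_1,\dots,\sin x_q)$$
is a trigonometric polynomial of degree $n$ with $\sup|u|\le e^{Cn}$ and $\|u-B_0\|_\infty\le Ce^{-cn}$.

By Proposition 1, $a=b=1$. Lemmas 1 and 2 with $T=L=n$ give
$$\mathbb P(\|B-B_0\|_\infty\le Ce^{-cn})\ge\exp(-Cn^{q+1}).$$
Taking $n$ to be a large multiple of $\log(1/\epsilon)$ proves the upper bound.

The class $\mathcal A$ contains $\exp\{c\log^{q+1}(1/\epsilon)\}$ functions at mutual uniform distance at least $2\epsilon$ (Kolmogorov and Tikhomirov, 1959). Their open $\epsilon$-balls are disjoint. Under any prior, one of these balls therefore has mass at most $\exp\{-c\log^{q+1}(1/\epsilon)\}$. ∎

### A.3 Proof of Theorem 3

(i) Let $\mathbb V$ be the space of pairs $(B,M)$, with the basis formed by the matrix units and the coordinate vectors of $\mathbb R^p$. First let $(B_0,M_0)\in\mathcal H^\nu$. Jackson's theorem and Lemma 1 with $T=L=n$ give a template within $Cn^{-\nu}<\epsilon/2$ of $(B_0,M_0)$, for some $n\le C\epsilon^{-1/\nu}$.

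By (4), this template is an average $F^\circ=(B^\circ,M^\circ)$ of at most $Cn^q$ components whose matrices are multiples of matrix units. By Proposition 1, these matrices lie in the interior of $\mathbb S_p$. A finite average depends continuously on its parameters in the uniform norm on $\mathcal X$. So the event contains a nonempty open set of parameters. For a continuous target, first approximate it uniformly by a polynomial.

(ii) If necessary, replace $B_0$ by $(1-\delta)B_0$ with $\delta$ small, so that its spectral radius is less than one on $\mathcal X$. Choose $F^\circ$ as in (i), close enough that $B^\circ$ has the same property. When no replacement is needed, this is automatic for small $\epsilon$. By continuity, the property holds on $\mathcal X'=[-2\zeta,1+2\zeta]^q$ for some $\zeta>0$.

Add $2q$ components with zero atoms and unnormalized Gaussian weights
$$\exp\{-T|x|^2/4+t(x_i-1-\zeta)\},\qquad\exp\{-T|x|^2/4-t(x_i+\zeta)\},\qquad i=1,\dots,q.$$
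The new average is $s(x)F^\circ(x)$, where $s(x)\in(0,1)$ is the total normalized weight of the old components. Their unnormalized weights are bounded by a constant times $e^{-T|x|^2/4}$. As $t\to\infty$, it follows that $s\to1$ uniformly on $\mathcal X$ and $s\to0$ uniformly outside $\mathcal X'$.

The function $F^\circ$ is bounded on $\mathbb R^q$, and multiplication by $s(x)$ does not increase the spectral radius. For large $t$, the new average is therefore within $\epsilon$ of the target on $\mathcal X$. Its coefficient matrices, over all of $\mathbb R^q$, lie in a compact set on which the spectral radius is less than one.

It remains to show that these properties survive a perturbation of the parameters. On a small parameter neighborhood, the new precisions are at most $0.6\,TI$ and the old ones are at least $0.9\,TI$. So the total weight of the old components tends to zero as $|x|\to\infty$, uniformly over that neighborhood. The new atoms stay close to zero. Hence $|B(x)|<1$ outside a fixed large ball. On that ball, the average depends continuously on the parameters in the uniform norm. The event thus contains a nonempty open set.

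(iii) Take $B_0=f_nE_{21}$ with $f_n$ from Lemma 3. It is nilpotent, hence stable. The $(2,1)$ entry of an average of at most $K_n$ components is a Gaussian sum of that length divided by a positive function. By Lemma 3, its $L_1$ distance from $f_n$ is at least $2^{-q-2}\rho_n$. For the largest $n$ with $2^{-q-2}\rho_n\ge\epsilon$, we have $K_n\ge c\epsilon^{-q/\nu}/\ell_\epsilon$. ∎
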